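# A Self-Correction Approach to Moment Matching: poly(d/ε)-Wise Independence Fools Every Degree-d Threshold Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Gollakota, Klivans and Kothari [GKK23] showed that a concept class is testably learnable over the hypercube whenever bounded independence fools it. For polynomial threshold functions (PTFs), their applications stop at degree two. At degree $d$, the amount of independence known to suffice is doubly exponential in $d$.

We prove that $\mathrm{poly}(d/\epsilon)$-wise independence $\epsilon$-fools every degree-$d$ PTF on $\{\pm1\}^n$. The bound depends neither on $n$ nor on the size of the coefficients, and it extends to arbitrary functions of several PTFs. It gives a testable learner that runs in time $n^{\mathrm{poly}(d/\epsilon)}$. It also gives a pseudorandom generator with seed length $\mathrm{poly}(d/\epsilon)\log n$, which is nontrivial up to degree $n^{\Omega(1)}$. Earlier generators for Boolean PTFs give nothing beyond logarithmic degree.

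The proof has two main parts. First, a random restriction that leaves a $1/\mathrm{poly}(d)$ fraction of the variables free makes a degree-$d$ polynomial nearly constant. Second, a self-correction argument transfers this fact from the uniform distribution to any distribution with the same low-degree moments.

## 1 Introduction

A degree-$d$ polynomial threshold function is a function $\mathrm{sign}(p(x))$ on $\{\pm1\}^n$, where $p$ is a real polynomial of degree at most $d$. The class contains halfspaces, width-$d$ DNFs and width-$d$ decision lists. It is a basic test case in both learning theory and pseudorandomness.

In the testable learning model of Rubinfeld and Vasilyan [RV23], an agnostic learner is paired with a tester. The tester must accept data from the target marginal, and the learner must be nearly optimal on any distribution that the tester accepts. Gollakota, Klivans and Kothari [GKK23] reduced this task, for the uniform marginal, to a question about moments: is the class fooled by every $k$-wise independent distribution? They deduced efficient testable learners for PTFs of degree one and two from [DGJSV10, DKN10].

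For higher degrees the question goes back to [DGJSV10]. Kane [Kan11] showed that $k=O_d(\epsilon^{-2^{O(d)}})$ suffices. Generators built specifically for PTFs do better, but still deteriorate rapidly with $d$. Meka and Zuckerman [MZ13] obtain seed length $\epsilon^{-O(d)}\log n$, and the generators of [Kan12, KL18] are also trivial beyond logarithmic degree. Generators with polynomial dependence on $d$ are known for Gaussian inputs [OST20, KM22]. To our knowledge, none was known for the hypercube.

### 1.1 Our results

Our main result is that moment matching alone achieves polynomial dependence on the degree.

**Theorem 1.1** (Bounded independence fools PTFs; proved in Section 6). *There is an absolute constant $C$ with the following property. Let $d,m\ge1$, let $p_1,\dots,p_m$ be real polynomials of degree at most $d$ on $\{\pm1\}^n$, and let $0<\epsilon<1/2$. If $k\ge(md/\epsilon)^C$, then under any $k$-wise independent distribution, the law of*
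$$(\mathrm{sign}\,p_1(x),\dots,\mathrm{sign}\,p_m(x))$$
*is within total variation distance $\epsilon$ of its law under the uniform distribution.*

Polynomial dependence on each parameter is necessary. The parity of $md$ bits is a function of $m$ degree-$d$ PTFs, and halfspaces already require $k=\tilde\Omega(\epsilon^{-2})$ [DGJSV10].

**Applications: testable learning and pseudorandom generators.** The framework of [GKK23] now applies at every degree.

**Corollary 1.2.** *The class of Boolean functions of $m$ degree-$d$ PTFs has $\epsilon$-sandwiching polynomials of degree $\mathrm{poly}(md/\epsilon)$. It can be testably learned with respect to the uniform distribution on $\{\pm1\}^n$, up to excess error $\epsilon$, with time and sample complexity $n^{\mathrm{poly}(md/\epsilon)}$.*

**Corollary 1.3.** *There is an explicit generator with seed length $\mathrm{poly}(d/\epsilon)\log n$ that $\epsilon$-fools all degree-$d$ PTFs on $\{\pm1\}^n$.*

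**Random restrictions.** The first ingredient is a structural theorem that is insensitive to the size of the coefficients.

**Theorem 1.4** (Restrictions make polynomials nearly constant; see Theorem 3.2). *Let $p$ have degree at most $d$ and no zeros on the hypercube, and let $s\ge2$. Leave each variable free with probability $\eta$, and fix the others at random. Except with probability $O((\eta s d^{10})^{1/4})$, the restricted polynomial $p'$ satisfies $\|p'/c-1\|_s\le1/2$ for some constant $c\neq0$.*

We first show that bounded *ratios* of low-degree polynomials are noise stable. The mean Fourier degree of a restricted polynomial is such a ratio, and its stability forces it to decay as more variables are fixed.

**Large coefficients and self-correction.** Let $U_c(x)$ be the probability that $p$ is close to $c$ on a random subcube through $x$. This function has exponentially small Fourier tails. Theorem 1.1 would follow if, under every $k$-wise independent $\nu$, its low-degree truncation were negligible wherever $p$ and $c$ have opposite signs.

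A direct moment computation fails, because it multiplies the truncation error by $p/c$, which can be arbitrarily large on a constant fraction of the cube. For example, take $p=1-W\sum_jT_j$, where $T_1,\dots,T_{2^d}$ are disjoint width-$d$ conjunctions and $W\to\infty$. No nonzero polynomial of degree below $2^d$ vanishes on all the inputs where $|p|$ is large.

Instead, we express the value of a polynomial at $x$ through its values at partially resampled copies of $x$, and then recurse. The resampling is steered to avoid large values. The steering rule is complicated, but it ignores a hidden random set of coordinates, so its average has small Fourier tails. The identities it satisfies are linear, so they survive truncation and hold at every point of the support of $\nu$.

### 1.2 Related work

Kabanets, Kane and Lu [KKL17] proved a restriction lemma for Boolean PTFs whose loss is superpolynomial in $d$. Kelley and Meka [KM22] obtained polynomial dependence in Gaussian space, and Theorem 1.4 is a Boolean counterpart of their result. Dimension counting for PTFs goes back to [ABFR94]. The idea of bounding sensitivity by comparing a multiplication operator with the filtration by degree comes, as we recall it, from a 2026 preprint on the Gotsman–Linial conjecture [Ope26]. We use none of its results.

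The passage from restrictions to Fourier tails originates with [LMN93]. Bazzi [Baz09] and Braverman [Bra10] turned such tails into fooling results for circuits by certifying where an approximator errs. Our certificate uses the standard cube identity from low-degree testing and local correction [AKKLR05, BSS20]. The dimension reduction in Section 4 borrows Friedgut's hypercontractive argument [Fri98].

Testable learning of PTFs with Gaussian marginals was studied in [STW24], and sandwiching for concepts of low intrinsic dimension in [KSV26].

## 2 Preliminaries

### 2.1 Notation and conventions

Let $\Omega=\{\pm1\}^n$, and let $\mu$ be the uniform distribution on $\Omega$. We identify functions on $\Omega$ with multilinear polynomials $f=\sum_S\hat f(S)x_S$. We write $f^{=j}$ and $f^{\le r}$ for the parts of degree $j$ and of degree at most $r$. The norm $\|f\|_s$ is that of $L^s(\mu)$, while $\|f\|_\nu$ is that of $L^2(\nu)$. Influences are $\mathrm{Inf}_i(f)=\|\partial_if\|_2^2$, so $\sum_i\mathrm{Inf}_i(f)\le\deg(f)\|f\|_2^2$.

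For $J\subseteq[n]$, the subcube $C(J,x)$ consists of the points that agree with $x$ outside $J$. The average of $f$ over this subcube is $A_Jf(x)$. We write $\|f\|_{s,C}$ for the $L^s$ norm under the uniform distribution on a subcube $C$. A function or set is *$J$-invariant* if it does not depend on the coordinates in $J$. The notation $J\sim\eta$ means that $J$ contains each coordinate independently with probability $\eta$.

Every $\mathrm{poly}(\cdot)$ denotes a bound with absolute constants. We set $\mathrm{sign}(0)=1$. After adding a small positive constant, any PTF is represented by a polynomial that is nowhere zero on $\Omega$.

### 2.2 Testable learning and bounded independence

A tester-learner pair *testably learns* a class with respect to $\mu$, up to excess error $\epsilon$, if two conditions hold:

- The tester accepts with high probability whenever the marginal is $\mu$.
- On any labeled distribution that the tester accepts with high probability, the learner's error is, with high probability, within $\epsilon$ of the best error in the class.

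A distribution $\nu$ is *$k$-wise independent* if $\mathbb E_\nu f=\mathbb E_\mu f$ whenever $\deg f\le k$. It *$\epsilon$-fools* $f$ if $|\mathbb E_\nu f-\mathbb E_\mu f|\le\epsilon$.

**Theorem 2.1** ([Baz09, Theorem A.1]). *Every $k$-wise independent distribution $\epsilon$-fools $f$ if and only if there are polynomials $p_l\le f\le p_u$ of degree at most $k$ with $\mathbb E_\mu[p_u-f]\le\epsilon$ and $\mathbb E_\mu[f-p_l]\le\epsilon$.*

**Theorem 2.2** ([GKK23, Theorem 4.1]). *A class that is $\epsilon/4$-fooled by $k$-wise independence is testably learnable with respect to $\mu$, up to excess error $\epsilon$, with time and sample complexity $n^{O(k)}/\epsilon^2$.*

### 2.3 Analytic tools

Let $T_\rho$ be the noise operator. Hypercontractivity states that $\|T_\rho f\|_b\le\|f\|_a$ when $1<a\le b$ and $\rho^2\le(a-1)/(b-1)$ [OD14, Chapters 9–10]. We use three consequences.

First, for $s\ge2$,
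$$\|f\|_s^2\le\sum_S(s-1)^{|S|}\hat f(S)^2\le(s-1)^{\deg f}\|f\|_2^2.\tag{2.1}$$
The same holds for multilinear polynomials of standard Gaussians.

Second, if $\deg f\le r$ with $r\geq 1$, then Hölder's inequality and (2.1) give
$$\|fg\|_2\le\|f\|_{2+2/r}\|g\|_{2r+2}\le e\|f\|_2\|g\|_{2r+2}.\tag{2.2}$$

Third, let $x\sim\mu$ and $J\sim\eta$, and let $y$ be uniform in $C(J,x)$. Then for every $W\subseteq\Omega$,
$$\Pr[x,y\in W]\le\mu(W)^{2/(2-\eta)}\le\mu(W)^{1+\eta/2}.\tag{2.3}$$

All our Fourier tail bounds come from the next observation.

**Lemma 2.3.** *Let $f=\mathbb E_{J\sim\eta}f_J$, where each $f_J$ is $J$-invariant and $|f_J|\le w$. Then $\sum_{|S|\ge r}\hat f(S)^2\le w^2e^{-\eta r}$.*

*Proof.* The coefficient $\hat f_J(S)$ vanishes unless $S\cap J=\emptyset$. By Cauchy–Schwarz, $\hat f(S)^2\le(1-\eta)^{|S|}\,\mathbb E_J\hat f_J(S)^2$. Now sum over $|S|\ge r$. ∎

## 3 Random restrictions make polynomials nearly constant

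In this section we prove Theorem 1.4. Throughout, $p$ has degree at most $d$ and is nowhere zero on $\Omega$.

**Definition 3.1.** A *scale* is a number $c=\pm2^j$ with $j\in\mathbb Z$. We say that $p$ is *$(s,c)$-flat* on a subcube $C$ if $\|p/c-1\|_{s,C}\le1/2$.

By Markov's inequality, flatness implies
$$\Pr_{y\in C}\big[p(y)/c\notin[1/4,7/4]\big]\le(2/3)^s.\tag{3.1}$$

**Theorem 3.2.** *Let $s\ge2$, $J\sim\eta$ and $x\sim\mu$. With probability at least $1-10^4(\eta sd^{10})^{1/4}$, there is a scale $c$ such that $p$ is $(s,c)$-flat on $C(J,x)$.*

### 3.1 Bounded rational functions are noise stable

**Lemma 3.3.** *Let $F=f/g$, where $f$ and $g$ have degree at most $D$, and where $g>0$ and $0\le F\le1$ on $\Omega$. Then for $0<\tau\le1$,*
$$\mathbb E_{I\sim\tau}\|F-A_IF\|_2^2\le12D\sqrt\tau.$$

*Proof.* We first show that such a function on $\{\pm1\}^N$ satisfies
$$\mathbb E\,(F(z)-F(z'))^2\le16D/\sqrt N\tag{3.2}$$
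for a uniformly random edge $(z,z')$.

Put $r=\lfloor N/2\rfloor$ and $\kappa=2^{-N}\binom Nr\ge1/(2\sqrt N)$. Let $P_j$ be the space of complex polynomials of degree at most $j$, with $P_j=\{0\}$ for $j<0$. Let $\Pi$ be the orthogonal projection onto $P_r$. Let $Q$ be the unitary operator of multiplication by
$$t=\frac{f+ig}{f-ig}=\frac{F+i}{F-i}.$$

The subspace $(f-ig)P_{r-D}$ lies in $P_r$, and $Q$ maps it into $P_r$. Since $f-ig$ is nowhere zero, this subspace has codimension at most $D\kappa2^N$ in $P_r$. Thus $(\mathrm{Id}-\Pi)Q\Pi$ is a contraction of rank at most $D\kappa2^N$. Computing its squared Frobenius norm gives
$$D\kappa2^N\ge\operatorname{Tr}\Pi-\operatorname{Tr}(Q^*\Pi Q\Pi)=\frac12\sum_{z,z'}\Pi(z,z')^2\,|t(z)-t(z')|^2.$$

If $z$ and $z'$ differ only in coordinate $j$, then
$$\Pi(z,z')=2^{-N}\sum_{|S|\le r}(-1)^{\mathbf 1[j\in S]}=2^{-N}\binom{N-1}{r}\ge\frac\kappa2.$$
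There are $N2^N$ such ordered pairs, so the average of $|t(z)-t(z')|^2$ over edges is at most $8D/(N\kappa)$. Since $F\in[0,1]$,
$$|t(z)-t(z')|=\frac{2|F(z)-F(z')|}{|F(z)-i|\,|F(z')-i|}\ge|F(z)-F(z')|.$$
This proves (3.2).

Now take $N=\lfloor1/\tau\rfloor$, so that $\tau\le1/N\le2\tau$. Draw independent $x,x'\sim\mu$, and assign each coordinate to one of $N$ buckets at random. Let $z\in\{\pm1\}^N$ select, in each bucket, the values of either $x$ or $x'$. This substitution does not increase degrees. Under it, a random edge becomes a uniform point together with a copy in which a set $I\sim1/N$ has been resampled. Hence (3.2) gives
$$\mathbb E_{I\sim1/N}\|F-A_IF\|_2^2\le8D/\sqrt N\le12D\sqrt\tau.$$
At rate $\tau$, the left side equals $\sum_S(1-(1-\tau)^{|S|})\hat F(S)^2$. This is increasing in $\tau$, and the lemma follows. ∎

### 3.2 The mean degree decays

Define
$$\Delta(J,x)=\frac{\sum_{i\in J}A_J[(\partial_ip)^2](x)}{A_J[p^2](x)},\qquad\phi(\eta)=\mathbb E_{J\sim\eta,\,x\sim\mu}\,\Delta(J,x).$$
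The quantity $\Delta(J,x)$ is the mean Fourier degree of $p$ on $C=C(J,x)$. In particular,
$$\operatorname{Var}_C(p)/\|p\|_{2,C}^2\le\Delta(J,x)\le d.$$

**Lemma 3.4.** *For $0<\eta\le1$, we have $\phi(\eta)\le52\,d^{9/4}\eta^{1/4}$.*

*Proof.* Let $\eta\le1/2$ and $\theta=1/(2d)$. Draw $J'\sim\eta$. Put each element of $J'$ into $I$ with probability $\theta$, and into $J$ otherwise. Then $J\sim(1-\theta)\eta$. Write $\Delta=\Delta(J,\cdot)$ and
$$w=\frac{A_J[p^2]}{A_{J'}[p^2]}.$$
We have
$$A_Iw=1,\qquad A_I[w\Delta]=\frac{\sum_{i\in J}A_{J'}[(\partial_ip)^2]}{A_{J'}[p^2]}.$$
Averaging the second identity over all the randomness gives $\mathbb E[w\Delta]=(1-\theta)\phi(\eta)$. Using the first identity,
$$\phi((1-\theta)\eta)-(1-\theta)\phi(\eta)=\mathbb E\big[(1-w)(\Delta-A_I\Delta)\big].\tag{3.3}$$
We bound the two factors in $L^2$.

For the first, condition on $J'$ and on the subcube $C=C(J',x)$. Put $f=p^2/\|p\|_{2,C}^2$ on $C$, so that $w=A_Jf$. By hypercontractivity and (2.1),
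$$\mathbb E\,w^2=\sum_S\theta^{|S|}\hat f(S)^2\le\|f\|_{1+\theta,C}^2=\Big(\frac{\|p\|_{2+2\theta,C}}{\|p\|_{2,C}}\Big)^4\le(1+2\theta)^{2d}\le e^2.$$
So $\mathbb E(1-w)^2\le7$.

For the second, condition on $J$. Then $I$ is a random subset of $[n]\setminus J$ of rate $\theta\eta/(1-(1-\theta)\eta)\le\eta/d$. The function $\Delta/d$ takes values in $[0,1]$, and it is a ratio of polynomials of degree at most $2d$ in the variables outside $J$. Lemma 3.3 gives $\mathbb E(\Delta-A_I\Delta)^2\le24d^{5/2}\eta^{1/2}$.

By Cauchy–Schwarz, (3.3) is at most $13d^{5/4}\eta^{1/4}$. Thus, if the lemma holds at some $\eta\le1/2$, then
$$\phi((1-\theta)\eta)\le(1-\theta/2)\cdot52d^{9/4}\eta^{1/4}\le52d^{9/4}\big((1-\theta)\eta\big)^{1/4}.$$
The lemma is trivial for $\eta\ge1/4$, because $\phi\le d$. Every smaller positive rate is reached from $[1/4,1/2]$ by finitely many multiplications by $1-\theta$. ∎

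### 3.3 Proof of Theorem 3.2

We may assume $\eta sd\le1$. Restrict in two stages, first at rate $\eta sd$ and then at rate $1/(sd)$. Let $f$ and $f'$ be the polynomials after the first and second stages, and let $b=\mathbb Ef$. Conditioned on the first stage, (2.1) gives
$$\mathbb E\|f'-b\|_s^2\le\sum_{S\ne\emptyset}\hat f(S)^2\,\mathbb E(s-1)^{|S\cap J|}\le(1+1/d)^d\operatorname{Var}f\le e\operatorname{Var}f.$$

Suppose that $b\ne0$ and $\|f'-b\|_s\le|b|/8$. Choose a scale $c$ with $b/c\in[2/3,4/3]$. Then $\|f'/c-1\|_s\le\frac13+\frac43\cdot\frac18=\frac12$, as required. The conditional probability of failure is therefore at most
$$\min\Big\{1,\frac{64e\operatorname{Var}f}{b^2}\Big\}\le175\,\frac{\operatorname{Var}f}{b^2+\operatorname{Var}f}.$$
By Lemma 3.4, the expectation of this bound is at most $175\cdot52\,d^{9/4}(\eta sd)^{1/4}\le10^4(\eta sd^{10})^{1/4}$. ∎

## 4 Few scales and few variables

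In this section we show that only $2^{\mathrm{poly}(d/\zeta)}$ scales matter, up to probability $\zeta$. We also show that the rough size of $p$ is determined by that many variables. These two facts make Theorem 1.1 independent of $n$.

**Theorem 4.1.** *Let $p$ be nowhere zero and of degree at most $d$, and let $0<\zeta<1/2$. There are $R=\mathrm{poly}(d/\zeta)$, a set $\mathcal S(p)$ of at most $2^R$ scales, and a set $H(p)$ of at most $2^R$ coordinates with the following property. For every $H\supseteq H(p)$, with probability at least $1-\zeta$ over $x\sim\mu$:*

*(a) every scale $c$ with $p(x)/c\in[1/4,7/4]$ belongs to $\mathcal S(p)$;*

*(b) $A_{[n]\setminus H}[p^2](x)\le2^Rp(x)^2$.*

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 4.2.** *For $0<\alpha<1$ and $d\ge1$, there is $\lambda=\lambda(\alpha,d)\in(0,\alpha)$ with $\log(1/\lambda)=O(d\log(2d/\alpha))$ such that the following holds. Suppose that $\deg f\le r$, $\mathbb Ef\ge\alpha$, $\|f\|_2\le2$, and*
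$$\max_i\mathrm{Inf}_i(f)\le\kappa:=\lambda^23^{-r-d}/(8d).$$
*Then $\|fp\|_2\ge(\lambda/2)\|p\|_2$ for every $p$ of degree at most $d$.*

*Proof of Theorem 4.1.* Put $\xi=\zeta/6$. For each scale $c$, let $W_c=\{x:p(x)/c\in[1/4,7/4]\}$. Each point lies in at most three of these sets.

Let $x\sim\mu$ and $J\sim\eta$, and let $y$ be uniform in $C(J,x)$. By Theorem 3.2 and (3.1), we can choose $s=O(\log(1/\xi))$ and $1/\eta=\mathrm{poly}(d/\zeta)$ so that the following holds with probability at least $1-\xi$: for some $c$, the polynomial $p$ is $(s,c)$-flat on $C(J,x)$ and $x,y\in W_c$.

**Few scales.** Call $c$ *heavy* if $\mu(W_c)\ge\gamma:=(\xi/3)^{2/\eta}$. There are at most $3/\gamma$ heavy scales. By (2.3),
$$\sum_{c\text{ not heavy}}\Pr[x,y\in W_c]\le3\gamma^{\eta/2}=\xi.$$
So with probability at least $1-2\xi$,
$$\text{for some heavy }c,\quad x\in W_c\ \text{ and }\ p\text{ is }(s,c)\text{-flat on }C(J,x).\tag{4.1}$$
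This event implies (a), with $\mathcal S(p)=\{2^jc:c\text{ heavy},\ |j|\le2\}$.

**Few variables.** Put $\alpha=\xi\gamma/3$ and $\lambda=\lambda(\alpha/2,d)$. Fix a heavy scale $c$, and let
$$U(x)=\Pr_{J\sim\eta}[\,p\text{ is }(s,c)\text{-flat on }C(J,x)\,].$$
Then $\|Up\|_2^2\le\mathbb E[Up^2]\le(3c/2)^2$. By Lemma 2.3, $\|U^{=j}\|_2\le e^{-\eta j/2}$. Choose $r=\mathrm{poly}(d/\zeta)$ so that
$$\sum_{j>r}e\,(2j+1)^{d/2}e^{-\eta j/2}\le\alpha\lambda/4.$$
Let $f=U^{\le r}$, and let $\kappa$ be as in Lemma 4.2. Let $H_c$ be the set of coordinates with $\mathrm{Inf}_i(f)\ge\alpha\kappa^2/(r9^r)$. Since $\sum_i\mathrm{Inf}_i(f)\le r$, we have $|H_c|\le2^{\mathrm{poly}(d/\zeta)}$. Define $H(p)$ to be the union of the sets $H_c$ over heavy $c$.

Let $H\supseteq H(p)$. Use a subscript $z$ for the restriction obtained by fixing $x_H=z$. Each of the following three statements fails with probability at most $\alpha$ over $z$, by Markov's inequality.

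1. $\|U_zp_z\|_2\le2|c|/\sqrt\alpha$.
2. $\sum_{j>r}e\,(2j+1)^{d/2}\|(U^{=j})_z\|_2\le\lambda/4$.
3. $\max_{i\notin H}\mathrm{Inf}_i(f_z)\le\kappa$.

For the third statement, we used Jensen's inequality and (2.1) to obtain
$$\sum_{i\notin H}\mathbb E_z\,\mathrm{Inf}_i(f_z)^2\le\sum_{i\notin H}\|\partial_if\|_4^4\le9^r\sum_{i\notin H}\mathrm{Inf}_i(f)^2\le\alpha\kappa^2.$$

Suppose that all three hold and that $\mathbb EU_z\ge\alpha$. Statement 2, together with (2.1) and (2.2), gives
$$\|U_z-f_z\|_2\le\lambda/4,\qquad\|(U_z-f_z)p_z\|_2\le(\lambda/4)\|p_z\|_2.$$
In particular, $\mathbb Ef_z\ge\alpha/2$ and $\|f_z\|_2\le2$. Lemma 4.2 applies to $f_z$, and we get $\|U_zp_z\|_2\ge(\lambda/4)\|p_z\|_2$. Hence
$$\|p_z\|_2\le\frac{8|c|}{\lambda\sqrt\alpha}.\tag{4.2}$$

The probability that $p$ is $(s,c)$-flat on $C(J,x)$ while $\mathbb EU_{x_H}<\alpha$ is at most $\alpha$, by the definition of $U$. Sum the four exceptional probabilities over heavy $c$. With probability at least $1-2\xi-4\alpha\cdot3/\gamma=1-\zeta$, both (4.1) and (4.2) hold for the same $c$, with $z=x_H$. Since $|c|\le4|p(x)|$ on $W_c$, this gives (b). ∎

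## 5 Self-correction under bounded independence

In this section we transfer information from $\mu$ to an arbitrary $k$-wise independent distribution. Fix an integer $D\ge1$, a set $H\subseteq[n]$, and a rate $0<\tau\le1/(D+1)$. Put $B=2^{D+1}$.

### 5.1 Random cubes and cores

A *move* is a pair $\omega=(h,u)$. Here $u\sim\mu$, and independently $h:H\to\{0,1,\dots,D+1\}$ has independent values, each nonzero value having probability $\tau$. For $S\subseteq[D+1]$, let $\omega_S(x)$ be obtained from $x$ by replacing $x_i$ with $u_i$ for every $i\in H$ with $h(i)\in S$.

The $B$ points $\omega_S(x)$ are the *corners* of $\mathrm{cube}(x,\omega)$, and $\omega_\emptyset(x)=x$. A monomial of degree at most $D$ misses one of the $D+1$ blocks $h^{-1}(1),\dots,h^{-1}(D+1)$. Therefore
$$\sum_{S\subseteq[D+1]}(-1)^{|S|}q(\omega_S(x))=0\qquad\text{whenever }\deg q\le D.\tag{5.1}$$

**Definition 5.1.** A set $G\subseteq\Omega$ is a *$\beta$-core* if $\Pr_\omega[\mathrm{cube}(x,\omega)\subseteq G]\ge\beta$ for every $x\in G$.

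**Lemma 5.2.** *Every $X\subseteq\Omega$ contains a largest $\beta$-core $G$, possibly empty. If $X$ is $J$-invariant, then so is $G$. Moreover,*
$$\Pr_{x\sim\mu,\,\omega}\big[\mathrm{cube}(x,\omega)\subseteq X\text{ and }\mathrm{cube}(x,\omega)\not\subseteq G\big]\le B\beta.$$

*Proof.* A union of $\beta$-cores is a $\beta$-core, so $G$ exists. Flipping a coordinate maps $\beta$-cores to $\beta$-cores. If a flip preserves $X$, it therefore preserves $G$.

To obtain $G$, start from $Y=X$ and repeatedly delete a point $y$ with $\Pr_\omega[\mathrm{cube}(y,\omega)\subseteq Y]<\beta$. For any fixed $S$, exchanging $x_i$ with $u_i$ on $h^{-1}(S)$ preserves the law of $(x,\omega)$ and the set of corners, and it makes $\omega_S(x)$ the base point. So, just before $y$ is deleted,
$$\Pr_{x,\omega}[\omega_S(x)=y,\ \mathrm{cube}(x,\omega)\subseteq Y]<\beta2^{-n}\qquad\text{for every }S.$$
Each deletion thus lowers $\Pr[\mathrm{cube}(x,\omega)\subseteq Y]$ by at most $B\beta2^{-n}$. There are at most $2^n$ deletions. ∎

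### 5.2 The transfer theorem

The next theorem assumes nothing about the size of $q$ outside the cores.

**Theorem 5.3.** *Let $\eta,\beta,\delta\in(0,1)$ and $\Gamma\ge1$. There is an integer*
$$r\le\mathrm{poly}\Big(D,\frac1\eta,\frac1\tau,\log\frac{(|H|+2)\Gamma}{\beta\delta}\Big),$$
*depending only on $D,\eta,\tau,\beta,\delta,\Gamma$ and $|H|$, with the following property. Let $\deg q\le D$. Suppose that for each $J\subseteq[n]$ we are given:*

*(a) a $J$-invariant $\beta$-core $G_J$ on which $A_{[n]\setminus H}[q^2]\le\Gamma^2$;*

*(b) a $J$-invariant function $a_J:\Omega\to[0,1]$ that vanishes outside $G_J$.*

*Put $U=\mathbb E_{J\sim\eta}a_J$. Then every $(4r+4D)$-wise independent $\nu$ satisfies*
$$\big\|U^{\le r}\cdot\mathbf 1[|q|\ge1]\big\|_\nu\le\|Uq\|_2+\delta.$$

*Proof.* We choose $r\ge1$ at the end. Set
$$L=\lceil\tau^{-1}\ln(2|H|+2)\rceil,\qquad\Lambda_t=B^{L-t}e^{\eta r/4}\quad(0\le t\le L),\qquad\Lambda=\Lambda_0.$$
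Let $\bar q$ be $q$ clipped to $[-\Lambda,\Lambda]$. We will construct a single low-degree polynomial $V$ that is close to $U^{\le r}\bar q$ under both $\nu$ and $\mu$.

**Step 1: a weighted tree.** A *node* of depth $t\le L$ is a sequence $v=(\omega_1,S_1,\dots,\omega_t,S_t)$ of moves and nonempty subsets of $[D+1]$. Its children are denoted $v\omega S$. Each node defines a map on $\Omega$: the root is the identity, and $(v\omega S)(x)=\omega_S(v(x))$.

We write $\sum^{(t)}$ for the sum over $S_1,\dots,S_t$ of the expectation over independent moves $\omega_1,\dots,\omega_t$. Its total mass is at most $B^t$.

For $y\in G_J$, define
$$\rho_J(y,\omega)=\frac{\mathbf 1[\mathrm{cube}(y,\omega)\subseteq G_J]}{\Pr_{\omega'}[\mathrm{cube}(y,\omega')\subseteq G_J]},$$
and set $\rho_J(y,\omega)=0$ for $y\notin G_J$. Define weights by
$$\pi_{J,\mathrm{root}}=a_J,\qquad\pi_{J,v\omega S}(x)=\pi_{J,v}(x)\,\rho_J(v(x),\omega).$$
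By induction, $\pi_{J,v}$ takes values in $[0,\beta^{-L}]$, and
$$\pi_{J,v}(x)\ne0\implies v(x)\in G_J.\tag{5.2}$$
It follows that $\mathbb E_\omega\pi_{J,v\omega S}=\pi_{J,v}$. Changing $x$ inside $J$ changes $v(x)$ and its corners only inside $J$. Hence $\pi_{J,v}$ is $J$-invariant.

Now let $\pi_v=\mathbb E_{J\sim\eta}\pi_{J,v}$ and $\tilde\pi_v=\pi_v^{\le r}$. By Parseval and Lemma 2.3,
$$\|\tilde\pi_v\|_2\le\beta^{-L},\qquad\|\pi_v-\tilde\pi_v\|_2\le\beta^{-L}e^{-\eta r/2}.\tag{5.3}$$
The function $\tilde\pi_{v\omega S}$ does not depend on $S$, so we also write it as $\tilde\pi_{v\omega}$. Since truncation is linear,
$$\mathbb E_\omega\,\tilde\pi_{v\omega}(x)=\tilde\pi_v(x)\qquad\text{for every }x\in\Omega.\tag{5.4}$$
The truncated weights may be negative, and we never use their sign.

**Step 2: the leaves.** For a node $v$ of depth $L$, let $K_v\subseteq H$ be the set of coordinates in $H$ that $v$ never overwrites. Fix $S_1,\dots,S_L$. Each coordinate of $H$ then lies in $K_v$ independently, with probability at most $(1-\tau)^L\le1/(2|H|+2)$. So $\Pr[|K_v|>r]\le2^{-r}$.

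If $|K_v|>r$, put $\psi_v=0$. Otherwise put
$$\psi_v(x)=\mathbf 1\big[A_{[n]\setminus H}[q^2](v(x))\le\Gamma^2\big].$$
This function depends only on the coordinates in $K_v$, so it has degree at most $r$. Define
$$g_v=\psi_v\cdot(q\circ v),\qquad E_v=1-\psi_v+g_v^2/\Lambda_L^2.$$
Their degrees are at most $r+D$ and $r+2D$, respectively. Checking the cases $\psi_v=0$ and $\psi_v=1$ gives the pointwise bounds
$$\mathbf 1[|q\circ v|>\Lambda_L]\le E_v,\qquad|\bar q\circ v-g_v|\le\Lambda E_v.\tag{5.5}$$

The map $v$ does not change coordinates outside $H$. So for each fixed $x_H$, the function $g_v$ has degree at most $D$ and $L^2$ norm at most $\Gamma$ in the remaining variables. By (2.1),
$$\|g_v^2\|_{2r+2}=\|g_v\|_{4r+4}^2\le(4r+3)^D\Gamma^2.$$

The polynomial $(\tilde\pi_vE_v)^2$ has degree at most $4r+4D$, so $\|\tilde\pi_vE_v\|_\nu=\|\tilde\pi_vE_v\|_2$. If $|K_v|>r$, this is at most $\beta^{-L}$. If $|K_v|\le r$, then $\pi_v(1-\psi_v)=0$ by (5.2) and hypothesis (a). In that case (2.2) and (5.3) give
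$$\|\tilde\pi_vE_v\|_2\le\beta^{-L}e^{-\eta r/2}+e\,\beta^{-L}(4r+3)^D\Gamma^2e^{-\eta r/2}.$$
Using $2^{-r}\le e^{-\eta r/2}$, we conclude that
$$\sum\nolimits^{(L)}\|\tilde\pi_vE_v\|_\nu\le\delta_1:=5(B/\beta)^L(4r+3)^D\Gamma^2e^{-\eta r/2}.\tag{5.6}$$

**Step 3: large values carry little weight.** Let
$$b_t=\sum\nolimits^{(t)}\big\|\tilde\pi_v\cdot\mathbf 1[|q\circ v|>\Lambda_t]\big\|_\nu.$$
Suppose that $t<L$ and $|q(y)|>\Lambda_t$. By (5.1), for every move $\omega$ there is a nonempty $S$ with $|q(\omega_S(y))|>\Lambda_{t+1}$. Combined with (5.4), this gives the pointwise inequality
$$|\tilde\pi_v|\,\mathbf 1[|q\circ v|>\Lambda_t]\le\mathbb E_\omega\sum_{S\ne\emptyset}|\tilde\pi_{v\omega S}|\,\mathbf 1[|q\circ(v\omega S)|>\Lambda_{t+1}].$$
The triangle inequality yields $b_t\le b_{t+1}$. By (5.5) and (5.6), $b_t\le b_L\le\delta_1$ for every $t$.

**Step 4: telescoping.** Let $\chi_v=\prod_{j\le t}(-1)^{|S_j|+1}$ for a node of depth $t$, and define
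$$Y_t=\sum\nolimits^{(t)}\chi_v\,\tilde\pi_v\cdot(\bar q\circ v),\qquad V=\sum\nolimits^{(L)}\chi_v\,\tilde\pi_v\,g_v.$$
Then $Y_0=U^{\le r}\bar q$. The polynomial $V$ has degree at most $2r+D$ and does not depend on $\nu$. By (5.4),
$$Y_t(x)-Y_{t+1}(x)=\sum\nolimits^{(t)}\chi_v\,\mathbb E_\omega\Big[\tilde\pi_{v\omega}(x)\sum_{S\subseteq[D+1]}(-1)^{|S|}\bar q\big(\omega_S(v(x))\big)\Big].$$

The innermost sum is at most $B\Lambda$ in absolute value. By (5.1), it vanishes unless $|q|>\Lambda$ at some corner. In that case, as in Step 3, $|q|>\Lambda_{t+1}$ at some corner with $S\ne\emptyset$. Hence
$$\|Y_t-Y_{t+1}\|_\nu\le B\Lambda\,b_{t+1}\le B\Lambda\delta_1.$$
Also, $\|Y_L-V\|_\nu\le\Lambda\delta_1$ by (5.5) and (5.6). Summing these bounds,
$$\|Y_0-V\|_\nu\le\delta_2:=(L+1)B\Lambda\delta_1.$$

The same bound holds for $\mu$, which is also $(4r+4D)$-wise independent. Since $\|V\|_\nu=\|V\|_2$,
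$$\|Y_0\|_\nu\le\|Y_0\|_2+2\delta_2\le\|Uq\|_2+\Lambda\|U-U^{\le r}\|_2+2\delta_2\le\|Uq\|_2+3\delta_2.$$
Moreover, $|U^{\le r}|\,\mathbf 1[|q|\ge1]\le|Y_0|$ pointwise, because $\Lambda\geq1$. Finally,
$$3\delta_2=15(L+1)B^{2L+1}\beta^{-L}(4r+3)^D\Gamma^2e^{-\eta r/4}.$$
As $L$ does not depend on $r$, this is at most $\delta$ for some $r$ of the stated size. ∎

## 6 Fooling and testably learning polynomial threshold functions

### 6.1 Proof of Theorem 1.1

Assume that each $p_i$ is nowhere zero, and write $\sigma(x)=(\mathrm{sign}\,p_i(x))_{i\le m}$. Put $\zeta=\epsilon/(14m)$.

**Parameters.** Apply Theorem 4.1 to each $p_i$ with this $\zeta$. Let
$$\mathcal S=\prod_i\mathcal S(p_i),\qquad H=\bigcup_iH(p_i),\qquad Z_i=A_{[n]\setminus H}[p_i^2].$$
Then $|\mathcal S|\le2^{mR}$ and $|H|\le m2^R$. Each $Z_i$ is a positive polynomial of degree at most $2d$ in the variables of $H$. Choose the remaining parameters in the following order.

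1. $M$ is the least positive even integer with $m(3/4)^M\le\zeta/|\mathcal S|$. Put $D=dM$ and $B=2^{D+1}$.
2. $s$ is the least integer with $s\ge2M$ and $B(2/3)^s\le\zeta$.
3. $\eta$ satisfies $10^4(2\eta s(2d)^{10})^{1/4}=\zeta$. Put $\tau=\eta/(D+1)$.
4. $\beta=\zeta/(B|\mathcal S|)$ and $\delta=\zeta/|\mathcal S|$.
5. $\Theta^2=24\cdot2^R(|H|+1)^d$ and $\Gamma=m\big((2M)^{d/2}(\Theta+1)\big)^M$.

Each of $D$, $1/\eta$, $1/\tau$ and $\log((|H|+2)\Gamma/(\beta\delta))$ is at most $\mathrm{poly}(md/\epsilon)$. So the same is true of the integer $r$ from Theorem 5.3. Let $\nu$ be $(4r+4D)$-wise independent.

**Most cubes lie at a single scale.** For $c\in\mathcal S$ and $J\subseteq[n]$, let $X_{J,c}$ be the set of $x$ such that, for every $i$,
$$\|p_i/c_i-1\|_{s,C(J,x)}\le\frac34\qquad\text{and}\qquad\max_{C(J,x)}Z_i\le\Theta^2c_i^2.$$
This set is $J$-invariant. We claim that
$$\Pr_{J\sim\eta,\,x\sim\mu,\,\omega}\big[\mathrm{cube}(x,\omega)\subseteq X_{J,c}\text{ for some }c\in\mathcal S\big]\ge1-5m\zeta.\tag{6.1}$$

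The set $J\cup h^{-1}([D+1])$ contains each coordinate independently, with probability at most $2\eta$. Add further coordinates independently to obtain a set $J'\sim2\eta$. Let $C'=C(J',x)$. Then $C(J,y)\subseteq C'$ for every corner $y$. For each $i$, we require five events, each of which adds at most $\zeta$ to the failure probability.

- The polynomial $p_i$ is $(s,c_i)$-flat on $C'$ for some scale $c_i$. This follows from Theorem 3.2. We choose $c_i$ as a function of $C'$.
- The polynomial $Z_i$ is $(s,c_i')$-flat on $C'$ for some scale $c_i'$, chosen in the same way.
- Both $p_i(x)/c_i$ and $Z_i(x)/c_i'$ lie in $[1/4,7/4]$. This follows from (3.1), since $x$ is uniform in $C'$.
- The conclusions of Theorem 4.1 hold for $p_i$ at $x$.
- Every corner $y$ satisfies $\|p_i/c_i-1\|_{s,C(J,y)}\le3/4$. Indeed, given $J$, $h$ and $C'$, each corner is uniform in $C'$. The $s$-th power of this norm therefore has mean at most $2^{-s}$. Markov's inequality and a union bound over the corners give failure probability at most $B(2/3)^s$.

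When these events hold, $c_i\in\mathcal S(p_i)$. The restriction of $Z_i$ to $C'$ has at most $(|H|+1)^{2d}$ monomials, so Cauchy–Schwarz gives
$$\max_{C'}Z_i\le(|H|+1)^d\|Z_i\|_{2,C'}\le6(|H|+1)^dZ_i(x)\le6(|H|+1)^d2^Rp_i(x)^2\le\Theta^2c_i^2.$$
This proves (6.1).

**Applying the transfer theorem.** Let $G_{J,c}$ be the largest $\beta$-core in $X_{J,c}$. Fix an order on $\mathcal S$. Let $a_{J,c}(x)$ indicate that $c$ is the first element of $\mathcal S$ with $x\in G_{J,c}$. These functions are $J$-invariant. Put $U_c=\mathbb E_{J\sim\eta}a_{J,c}$. Then $\sum_cU_c\le1$ pointwise. By (6.1) and Lemma 5.2,
$$\sum_c\mathbb E_\mu U_c\ge1-5m\zeta-|\mathcal S|B\beta\ge1-6m\zeta.\tag{6.2}$$

For $c\in\mathcal S$, define
$$q_c=\sum_{i=1}^m(p_i/c_i-1)^M.$$
This polynomial has degree at most $D$. Since $M$ is even, $q_c(x)\ge1$ whenever $\sigma(x)\ne\mathrm{sign}(c)$.

Let $x\in X_{J,c}$. As $s\ge2M$, we have $\|q_c\|_{2,C(J,x)}\le m(3/4)^M\le\delta$. Therefore
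$$\|U_cq_c\|_2^2\le\mathbb E_J\,\mathbb E_\mu[a_{J,c}\,q_c^2]\le\delta^2.$$
On the subcube $C([n]\setminus H,x)$, each $p_i/c_i-1$ has $L^2$ norm at most $\Theta+1$. By (2.1), $q_c$ has $L^2$ norm at most $\Gamma$ there. So Theorem 5.3 applies, and it gives
$$\big\|U_c^{\le r}\cdot\mathbf 1[\sigma\ne\mathrm{sign}(c)]\big\|_\nu\le2\delta=2\zeta/|\mathcal S|.\tag{6.3}$$

**Conclusion.** Fix $P\subseteq\{\pm1\}^m$. Put
$$f=\mathbf 1[\sigma\in P],\qquad U_P=\sum_{c:\,\mathrm{sign}(c)\in P}U_c,\qquad\tilde U=U_P^{\le r}.$$
Since $2u-u^2\le1$ for every real $u$,
$$f\ge f\cdot(2\tilde U-\tilde U^2)\ge2\tilde U-\tilde U^2-2(1-f)|\tilde U|.$$
By moment matching, Parseval and $0\le U_P\le1$,
$$\mathbb E_\nu[2\tilde U-\tilde U^2]=2\,\mathbb E_\mu U_P-\|\tilde U\|_2^2\ge\mathbb E_\mu U_P.$$
Summing (6.3) over $c$ gives $\mathbb E_\nu[(1-f)|\tilde U|]\le2\zeta$. Hence $\mathbb E_\nu f\ge\mathbb E_\mu U_P-4\zeta$.

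Apply the same inequality to the complement of $P$, and use (6.2). We obtain
$$\mathbb E_\mu U_P-4\zeta\le\mathbb E_\nu f\le\mathbb E_\mu U_P+4\zeta+6m\zeta.$$
These bounds also hold with $\mu$ in place of $\nu$. So $|\mathbb E_\nu f-\mathbb E_\mu f|\le14m\zeta=\epsilon$ for every $P$, which proves the theorem. ∎

### 6.2 Applications

Theorem 1.1 with error $\epsilon/8$ shows that $\mathrm{poly}(md/\epsilon)$-wise independence $\epsilon/4$-fools every $\pm1$-valued function of $m$ degree-$d$ PTFs. Corollary 1.2 now follows from Theorems 2.1 and 2.2. Corollary 1.3 follows because $n$ bits that are $k$-wise independent can be generated explicitly from $O(k\log n)$ random bits [ABI86].

## 7 Discussion

### 7.1 Implications for sandwiching degree

Monotone functions show that sandwiching can be much more expensive than ordinary polynomial approximation [GKK23]. For PTFs, Corollary 1.2 bounds the sandwiching degree by a fixed polynomial in the degree and the inverse error, whatever the coefficients. The corollary can also be used in other algorithms that need only sandwiching polynomials, such as those of [KSTV25] for tolerant testable learning and for learning under heavy contamination.

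### 7.2 The exponent

We have not optimized the constant $C$ in Theorem 1.1, and the proof gives a large value. It does not determine whether $O(d^2/\epsilon^2)$-wise independence suffices for one PTF. Seed length polylogarithmic in $1/\epsilon$ would require a generator other than bounded independence.

## References

[ABFR94] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

[ABI86] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[AKKLR05] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, D. Ron. Testing Reed–Muller codes. *IEEE Trans. Inform. Theory*, 2005.

[Baz09] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.

[Bra10] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM*, 2010.

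[BSS20] M. Bafna, S. Srinivasan, M. Sudan. Local decoding and testing of polynomials over grids. *Random Structures & Algorithms*, 2020.

[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[DGJSV10] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.

[DKN10] I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

[Fri98] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

[GKK23] A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023. Theorem numbers refer to the arXiv version.

[Kan11] D. Kane. $k$-independent Gaussians fool polynomial threshold functions. *CCC*, 2011.

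[Kan12] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. *FOCS*, 2012.

[KKL17] V. Kabanets, D. Kane, Z. Lu. A polynomial restriction lemma with applications. *STOC*, 2017.

[KL18] V. Kabanets, Z. Lu. Satisfiability and derandomization for small polynomial threshold circuits. *RANDOM*, 2018.

[KM22] Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022.

[KSTV25] A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177.

[KSV26] A. Klivans, K. Stavropoulos, A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.

[LMN93] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.

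[MZ13] R. Meka, D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.*, 2013.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ope26] OpenAI. Preprint on the average sensitivity of polynomial threshold functions, 2026. Cited from memory, for attribution only.

[OST20] R. O'Donnell, R. Servedio, L.-Y. Tan. Fooling Gaussian PTFs via local hyperconcentration. *STOC*, 2020; full version with an appendix by D. Kane.

[RV23] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

[STW24] L. Slot, S. Tiegel, M. Wiedmer. Testably learning polynomial threshold functions. *NeurIPS*, 2024.

## Appendix A: Proof of Lemma 4.2

Let $\mathcal N$ be the standard Gaussian measure. We use the Carbery–Wright inequality [CW01]: there is an absolute constant $C_0\ge1$ such that every nonzero polynomial $p$ of degree at most $d$ satisfies
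$$\Pr_{\mathcal N}\big[|p|\le t\|p\|_{\mathcal N}\big]\le C_0\,d\,t^{1/d}\qquad\text{for all }t>0.$$

We may assume $p\ne0$. A multilinear polynomial has the same mean and $L^2$ norm under $\mathcal N$ as under $\mu$. By Cauchy–Schwarz,
$$\alpha\le\mathbb Ef\le\alpha/2+2\Pr_{\mathcal N}[f\ge\alpha/2]^{1/2},$$
so $f\ge\alpha/2$ with probability at least $\alpha^2/16$. Put $t=(\alpha^2/(32C_0d))^d$. With probability at least $\alpha^2/32$, we then have both $f\ge\alpha/2$ and $|p|\ge t\|p\|_2$. Therefore
$$\|fp\|_{\mathcal N}\ge\lambda\|p\|_2,\qquad\text{where }\lambda:=\alpha^2t/12.$$

Here $fp$ is the formal product, which has degree at most two in each variable. Expand it in the Hermite basis, whose factors are $1$, $x_i$ and $x_i^2-1$. The terms containing some factor $x_i^2-1$ vanish on the hypercube. The remaining terms form the multilinear representation of $fp$ on the hypercube, so their squared Gaussian norm is $\|fp\|_2^2$.

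For each $i$, the terms containing $x_i^2-1$ sum to $(x_i^2-1)\,\partial_if\,\partial_ip$. By orthogonality, Cauchy–Schwarz and the Gaussian form of (2.1),
$$\|fp\|_{\mathcal N}^2-\|fp\|_2^2\le2\sum_i\|\partial_if\,\partial_ip\|_{\mathcal N}^2\le2\cdot3^{r+d}\sum_i\mathrm{Inf}_i(f)\,\mathrm{Inf}_i(p)\le2\cdot3^{r+d}\kappa d\,\|p\|_2^2=\frac{\lambda^2}{4}\|p\|_2^2.$$
It follows that $\|fp\|_2\ge(\lambda/2)\|p\|_2$. ∎
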